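\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=65pt]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\mub}{\overline{\mu}}
\newcommand{\gb}{\overline{g}}
\newcommand{\sigh}{\widehat{\sigma}}
\newcommand{\sigb}{\overline{\sigma}}
\newcommand{\un}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\arccosh}{arccosh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
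\newtheorem{remark}[theorem]{Remark}

\title{Divergence and worst-case sample sizes of the Monte-Carlo greedy algorithm for parameter-dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Monte-Carlo greedy algorithm of~\cite{BL,BEL}, which builds reduced bases of control variates, converges when the number $M_n$ of samples used at iteration $n$ grows polynomially. In general it does not. We construct bounded Lipschitz families on $[0,1]$, with polynomially or geometrically decaying Kolmogorov widths, for which the error does not tend to zero and a control variate estimator tends to infinity, although the heuristic test of~\cite{BEL} is passed at every iteration. For widths of order $n^{-\alpha}$, $\alpha\ge2$, the critical growth is $\ln M_n\asymp\sqrt n$. We also determine, up to a power of $N$, the sample size which guarantees the weak greedy property for a basis of size $N$ down to a relative accuracy $\varepsilon$: it is $\exp(2N\arccosh(\varepsilon^{-1/N}))$. The upper bounds rest on a stability inequality for greedy algorithms for which Kahan's matrix is extremal.
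\end{abstract}

\section{Introduction}

This article is concerned with the convergence of the greedy procedure introduced by Boyaval and Leli\`evre~\cite{BL} for the computation of parameter-dependent expectations, in the form studied by Blel, Ehrlacher and Leli\`evre~\cite{BEL}.

\medskip

The setting is the following. One wishes to compute $\E[f_\mu(Z)]$ for many values of a parameter $\mu$, and uses a linear combination of a few snapshots $f_{\mu_1}(Z),\dots,f_{\mu_n}(Z)$ as a control variate. The snapshots are selected one at a time. At iteration $n$, one draws $M_n$ samples of $Z$, regresses every $f_\mu$ on the previous snapshots, and keeps the parameter whose residual has the largest empirical variance. With exact variances, the procedure inherits the polynomial rate of decay of the Kolmogorov widths of the family~\cite{Binev,DPW}.

It is proved in~\cite[Theorem~3.6]{BEL} that this remains true with high probability if $M_n$ is large enough. The condition on $M_n$ is an a posteriori one. It involves the uniform and Lipschitz norms of the orthonormalized snapshots, whose growth with $n$ is not estimated. For practical use, the same work proposes to increase $M_n$ only when the empirical variance is found to be inaccurate at the selected parameter. This leads to the question studied here: \emph{how fast must $M_n$ grow if it is chosen in advance, and does the heuristic test detect that it is too small?}

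\medskip

We show that polynomial growth is not enough, and that the test does not detect the failure (Theorem~\ref{th:div}). The algorithm may fail to converge at all, even with exponentially many samples. The mechanism is that a fitted control variate can be accurate on the sample and very wrong on a rare event. Before the samples become large enough to meet this event, the next snapshots move the error to a rarer one, and so on forever.

We then locate the threshold. For widths of order $n^{-\alpha}$, $\alpha\ge 2$, taking $M_n\approx e^{C\sqrt n}$ is sufficient if $C$ is large and insufficient if $C$ is small (Theorems~\ref{th:div} and~\ref{th:poly}). Multiplying a polynomial number of samples by $M$ only lowers the worst-case limiting error to the order $(\ln M)^{-2\alpha}$ (Corollary~\ref{cor:log}). Without any assumption on the decay of the widths, we find the sample size needed for a given number $N$ of snapshots and a given accuracy, up to a power of $N$ (Theorem~\ref{th:sharp}).

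\medskip

Let us situate these results. Probabilistic weak greedy algorithms are also studied in~\cite{Boyaval,BMNP}. The analysis of~\cite{BMNP} assumes that the approximation computed in the reduced space is quasi-optimal, a property which empirical regression lacks in our examples. Random training sets~\cite{CDDN} and oblivious sketches~\cite{BN} are different uses of randomness. For a fixed space, the stability of empirical least squares is governed by the uniform size of an orthonormal basis~\cite{CDL}; see~\cite{PS} for control variates. Our Lemma~\ref{lem:step} follows this idea, and the issue is then how large this size can be for a space \emph{produced by the algorithm}. The classical bound on the growth of coefficients in greedy orthogonalization is $2^n$~\cite{Higham,Buffa}, and the classical example of growth is Kahan's matrix~\cite{Kahan}, which is our building block. To our knowledge, the refinement of the bound $2^n$ given by Lemma~\ref{lem:growth}, the resulting thresholds and the divergence are new.

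\medskip

Section~\ref{sec:motiv} fixes the notation. Section~\ref{sec:main} presents the algorithm and the main results, and proves the upper bounds. Section~\ref{sec:ex} contains the counterexamples.

\section{Motivation: control variates and greedy algorithms}\label{sec:motiv}

\subsection{Reduced basis control variates}

Let $Z$ be a random vector of $\R^d$ with law $\nu$, and let $(f_\mu)_{\mu\in\cP}$ be bounded continuous functions on $\R^d$. We write
$$
\langle f,g\rangle:=\Cov[f(Z),g(Z)],\qquad \|f\|:=\langle f,f\rangle^{1/2},\qquad g_\mu:=f_\mu-\E[f_\mu(Z)],\qquad \cM:=\{g_\mu,\ \mu\in\cP\}.
$$
Thus $\cM$ lies in the Hilbert space $L^2_{\nu,0}$ of centred square-integrable functions. We denote by $\|f\|_\infty$ the uniform norm of $f$ and by $\|f\|_\cL$ its Lipschitz constant. For a sample $\Zb=(Z_k)_{1\le k\le M}$, let
$$
\E_{\Zb}(f):=\frac1M\sum_{k=1}^Mf(Z_k),\qquad \Var_{\Zb}(f):=\E_{\Zb}(f^2)-\E_{\Zb}(f)^2 .
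$$
Given some snapshots, let $\overline f_\mu$ be the linear combination of them which minimizes $\Var_{\Zb}(f_\mu-\overline f_\mu)$. The control variate estimator of $\E[f_\mu(Z)]$ is
\begin{equation}\label{eq:est}
\E[\overline f_\mu(Z)]+\E_{\Zb}(f_\mu-\overline f_\mu).
\end{equation}
Here and below, expectations and norms of random functions are taken with respect to $Z$ only. In~\cite{BEL}, the moments of the snapshots are computed offline from a large reference sample. We take them to be exact.

\subsection{Weak greedy algorithms}

For $n\ge0$, the Kolmogorov width of $\cM$ is
$$
d_n(\cM):=\inf_{V\subset L^2_{\nu,0},\ \dim V\le n}\ \sup_{g\in\cM}\ \inf_{v\in V}\|g-v\| .
$$
A sequence $g_{\mu_1},g_{\mu_2},\dots$ is \emph{weak greedy with parameter $\gamma$} if the distance from each term to the span of the previous ones is at least $\gamma$ times the largest such distance over $\cM$.

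\begin{theorem}[{\cite[Theorem~3.1]{Binev}}]\label{th:binev}
Let $\cM$ be compact, with $d_n(\cM)\le K(n+1)^{-\alpha}$ for all $n\ge0$. For a weak greedy sequence with parameter $\gamma$, every element of $\cM$ is within distance $C(\alpha,\gamma)K(n+1)^{-\alpha}$ of the span of the first $n$ terms.
\end{theorem}

This also applies to finite sequences, since they can be continued by exact greedy steps.

\section{Sample sizes for the Monte-Carlo greedy algorithm}\label{sec:main}

\subsection{Presentation of the algorithm}

Let $(M_n)_{n\ge1}$ be deterministic positive integers. Let $\Zb^1,\Zb^2,\dots$ be independent samples, where $\Zb^n$ consists of $M_n$ independent copies of $Z$.

\medskip
\noindent\textbf{\underline{MC-greedy algorithm}~\cite{BEL}.} Start from $\Vb_0=\{0\}$. At iteration $n\ge1$, set
$$
\beta_n(f):=\min_{v\in\Vb_{n-1}}\sqrt{\Var_{\Zb^n}(f-v)},
$$
choose $\mub_n$ maximizing $\mu\mapsto\beta_n(g_\mu)$ with $g_{\mub_n}\notin\Vb_{n-1}$, and let $\Vb_n:=\Vb_{n-1}+\Span\{g_{\mub_n}\}$.
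\medskip

We assume that the maxima are attained and that the choices are measurable. The exact counterpart of $\beta_n$, and the associated errors, are
$$
\theta_n(f):=\min_{v\in\Vb_{n-1}}\|f-v\|,\qquad \sigh_{n-1}:=\max_{\mu\in\cP}\theta_n(g_\mu),\qquad \sigb_{n-1}:=\theta_n(g_{\mub_n}).
$$
Both $\beta_n$ and $\theta_n$ are seminorms which vanish on constants. The error $\sigh_n$ is nonincreasing and $\sigh_n\ge d_n(\cM)$. The algorithm is weak greedy with parameter $\gamma$ if $\sigb_{n-1}\ge\gamma\sigh_{n-1}$ for all $n$.

The heuristic procedure of~\cite[Section~4.1]{BEL} accepts iteration $n$ if
\begin{equation}\label{eq:test}
\left|\theta_n(g_{\mub_n})^2-\beta_n(g_{\mub_n})^2\right|<(1-\gamma^2)\,\theta_n(g_{\mub_n})^2,
\end{equation}
and increases $M_n$ otherwise. Finally, we denote by $\mathcal E_n(\mu)$ the estimator~\eqref{eq:est} built from the first $n-1$ snapshots and the sample $\Zb^n$, as in~\cite[Section~4.2]{BEL}.

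\subsection{Main theoretical results}

We work under the assumptions of~\cite{BEL}.

\medskip
\noindent\textbf{Assumption (A):} $\int e^{\beta_0|x|^{\alpha_0}}\,d\nu(x)<\infty$ for some $\alpha_0>1$ and $\beta_0>0$.

\medskip
\noindent\textbf{Assumption (B):} $\cM$ is compact in $L^2_{\nu,0}$, all its widths are positive, and the constants
$$
K_2:=\sup_{g\in\cM}\|g\|,\qquad K_\infty:=\sup_{g\in\cM}\|g\|_\infty,\qquad K_\cL:=\sup_{g\in\cM}\|g\|_\cL
$$
are finite.

\medskip

Throughout, $\gamma,\delta\in(0,1)$ are fixed. Our first result is the divergence of the algorithm.

\begin{theorem}\label{th:div}
Let $\nu$ be the uniform law on $[0,1]$, and consider one of the two cases:
\begin{itemize}
\item[(P)] $a_n=n^{-\alpha}$ with $\alpha\ge2$, \quad $M_n^-=n^7$, \quad $M_n^+=e^{\sqrt n/32}$;
\item[(G)] $a_n=(1-c^2)^{(n-1)/2}$ with $c=(1-\gamma^2)/8$, \quad $M_n^-=n\ln(2n)$, \quad $M_n^+=e^{cn/30}$.
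\end{itemize}
There is a constant $C$, depending only on $\gamma$, $\delta$ and $\alpha$, with the following property. For every $L\ge2$, there is a family $(f_\mu)_{\mu\in[-1,1]}$ satisfying (B), with
$$
K_\infty+K_\cL\le C\qquad\mbox{and}\qquad a_{4n}/3\le d_n(\cM)\le Ca_n\quad(n\ge1),
$$
such that, whenever $CM_n^-\le M_n\le LM_n^+$ for all $n$, the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] The error does not tend to zero: $\sigh_n\ge a_m/3$ for all $n$, where $m\le C(\ln L)^2$ in case (P) and $m\le C\ln L$ in case (G).
\item[(ii)] At every iteration, the maximizer $\mub_n$ is unique and the test~\eqref{eq:test} is passed.
\item[(iii)] For $\mu=-1$, we have $\E[f_\mu(Z)]=0$ and $\beta_n(f_\mu)\to0$, but $\mathcal E_n(\mu)\to+\infty$.
\end{itemize}
\end{theorem}

The exponent $\sqrt n$ in case (P) is the right one.

\begin{theorem}\label{th:poly}
Assume (A) and (B). Let $\alpha,K>0$ be such that
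\begin{equation}\label{eq:class}
K_\infty+K_\cL\le K\qquad\mbox{and}\qquad d_n(\cM)\le K(n+1)^{-\alpha}\quad(n\ge0).
\end{equation}
Each of the following conclusions holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] If $d_n(\cM)\ge\underline K(n+1)^{-\alpha}$ for some $\underline K>0$ and all $n\ge0$, and if $M_n\ge e^{C\sqrt n}$ for all $n\ge1$, then the algorithm is weak greedy with parameter $\gamma$.
\item[(ii)] If $M_n\ge M\ge2$ for all $n$, then $\sigh_n\le C\left(n^{-\alpha}+(\ln M)^{-2\alpha}\right)$ for all $n\ge1$.
\end{itemize}
The constant $C$ depends only on $\nu,\alpha,\gamma,\delta,K$ and, in (i), on $\underline K$.
\end{theorem}

The last theorem makes no assumption on the decay of the widths. For $N\ge2$ and $0<\varepsilon\le1/2$, define
\begin{equation}\label{eq:Phi}
\Phi_N(\varepsilon):=\exp\left(2N\arccosh(\varepsilon^{-1/N})\right)=\frac{1}{\varepsilon^2}\left(1+\sqrt{1-\varepsilon^{2/N}}\right)^{2N}.
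\end{equation}
One has $\ln\Phi_N(\varepsilon)\sim\sqrt{8N\ln(1/\varepsilon)}$ when $\ln(1/\varepsilon)=o(N)$, and $\Phi_N(\varepsilon)\sim4^N\varepsilon^{-2}$ when $\varepsilon\to0$ with $N$ fixed.

We also need a bracketing number. Let $\cN(\rho)$ be the least number of pairs $(g^i,w^i)$, with $g^i\in\cM$, $0\le w^i\le2K_\infty$ and $\E[w^i(Z)^2]\le\rho^2$, such that every $g\in\cM$ satisfies $|g-g^i|\le w^i$ on $\R^d$ for some $i$. It is at most the cardinality of $\cP$. Under (A) and (B),
\begin{equation}\label{eq:entropy}
\ln\cN(\rho)\le C\rho^{-d-1}\qquad(0<\rho\le1),
\end{equation}
where $C$ depends only on $\nu$ and on a bound for $K_\infty+K_\cL$. Indeed, take $w^i=2K_\infty$ outside a ball of radius $C\ln(2/\rho)$. Inside the ball, use a uniform $\rho/2$-net of $\cM$, obtained by classifying the functions according to their rounded values on a grid of mesh $\rho/C$.

\begin{theorem}\label{th:sharp}
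Let $N\ge2$, $0<\varepsilon\le1/2$ and $\cN_*:=\cN\left((1-\gamma)\varepsilon K_2/(7N^2)\right)$. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] Assume (A) and (B). If, for all $n\le N+1$,
$$
M_n\ge\frac{CN^7}{(1-\gamma)^2}\,\frac{K_\infty^2}{K_2^2}\,\ln\left(\frac{N\cN_*}{\delta}\right)\Phi_N(\varepsilon),
$$
then, with probability at least $1-\delta$, we have $\sigb_{n-1}\ge\gamma\sigh_{n-1}$ for every $n\le N+1$ such that $\sigh_{n-1}\ge\varepsilon K_2$.
\item[(ii)] Let $\nu$ be uniform on $[0,1]$ and suppose that $\Phi_N(\varepsilon)\ge300N^2$. There is a family satisfying (B), with $K_\infty/K_2\le8\sqrt N$ and $\cN_*\le CN/(1-\gamma)$, such that if
$$
CN^8\ln\left(\frac N\delta\right)\le M_n\le\frac{\delta}{300N^2}\,\Phi_N(\varepsilon)\qquad(n\le N+1),
$$
then, with probability at least $1-\delta$, we have $\sigh_N\ge\varepsilon K_2$ and $\sigb_N<\gamma\sigh_N$.
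\end{itemize}
\end{theorem}

Theorems~\ref{th:poly} and~\ref{th:sharp}(i) are proved in Section~\ref{sec:upper}, and the other statements in Section~\ref{sec:ex}. Combining the first two theorems gives the exact order of the worst-case error.

\begin{corollary}\label{cor:log}
Let $\nu$ be uniform on $[0,1]$, let $\alpha\ge2$ and let $K$ be large enough. There is a constant $C$ such that, for every integer $M\ge C$ and $M_n=Mn^7$, the bounds
$$
C^{-1}\left(n^{-\alpha}+(\ln M)^{-2\alpha}\right)\le\sigh_n\le C\left(n^{-\alpha}+(\ln M)^{-2\alpha}\right)\qquad(n\ge1)
$$
hold with probability at least $1-\delta$: the upper bound for every family satisfying (B) and~\eqref{eq:class}, and the lower bound for at least one of them.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:poly}(ii). For the lower bound, apply case (P) of Theorem~\ref{th:div} with $L=M\sup_nn^7e^{-\sqrt n/32}$, and recall that $\sigh_n\ge d_n(\cM)$.
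\end{proof}

\begin{remark}
Case (G) covers $M_n=\max(M,\lceil Cn\ln(2n)\rceil)$, with $L$ of order $M$. The heuristic procedure started with $M$ samples, and safeguarded by this floor, therefore never asks for more samples and does not converge. The unmodified procedure coincides with it up to an iteration of order $M/\ln M$, whereas the error stays above the level $a_m/3$ with $m=O(\ln M)$.
\end{remark}

\begin{remark}
These are worst-case results. They are compatible with the experiments of~\cite{BEL} and with its a posteriori condition. The lower bounds on $M_n$ in the counterexamples serve to control the order of the selections, and we make no claim for smaller samples. We do not determine the best constant in $e^{C\sqrt n}$. Section~\ref{sec:ex} does not use independence between iterations, so the counterexamples persist if samples are recycled.
\end{remark}

\subsection{Proof of Theorems~\ref{th:poly} and~\ref{th:sharp}(i)}\label{sec:upper}

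Let $r_kg$ be the residual of the orthogonal projection of $g$ onto $\Vb_k$. The first lemma is deterministic. It expresses that a residual can only grow in the uniform norm by decreasing in the Hilbert norm. For $q>0$, let
$$
S_k(q):=\sup_{g\in\cM}\|r_kg\|_\infty\|r_kg\|^q,\qquad \Lambda(q):=\max_{0\le c\le1}(1+c)(1-c^2)^{q/2}.
$$
The maximum is attained at $c=1/(q+1)$, and $1\le\Lambda(q)\le\max_ce^{c-qc^2/2}\le e^{1/(2q)}$.

\begin{lemma}\label{lem:growth}
If $\sigb_{k-1}\ge\gamma_k\sigh_{k-1}$ with $0<\gamma_k\le1$, then $S_k(q)\le\gamma_k^{-q-1}\Lambda(q)\,S_{k-1}(q)$ for all $q>0$.
\end{lemma}

\begin{proof}
Let $g\in\cM$, $r:=r_{k-1}g$ and $r^*:=r_{k-1}g_{\mub_k}$. We may assume that $\|r\|>0$. Let $c:=|\langle r,r^*\rangle|/(\|r\|\|r^*\|)$. Since $r_kg=r-\langle r,r^*\rangle r^*/\|r^*\|^2$,
$$
\|r_kg\|=(1-c^2)^{1/2}\|r\|,\qquad \|r_kg\|_\infty\le\|r\|_\infty+c\,\frac{\|r\|}{\|r^*\|}\,\|r^*\|_\infty .
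$$
Hence
$$
\|r_kg\|_\infty\|r_kg\|^q\le(1-c^2)^{q/2}\left(1+c\,\frac{\|r\|^{q+1}}{\|r^*\|^{q+1}}\right)S_{k-1}(q),
$$
and $\|r\|/\|r^*\|\le1/\gamma_k$.
\end{proof}

\begin{remark}
The proof works with any norm in place of $\|\cdot\|_\infty$. Let $R$ be the triangular factor of the column-pivoted QR factorization of an invertible matrix of order $N+1$, and suppose that $\varepsilon:=|R_{N+1,N+1}/R_{11}|<1$. Take the $\ell^1$ norm of the coordinates in the basis of columns, $c=\sqrt{1-\varepsilon^{2/N}}$ and $q=1/c-1$. The lemma shows that the last column of $R^{-1}$ has $\ell^1$ norm at most $(1+c)^N/|R_{N+1,N+1}|$. The classical bound has $2^N$ in place of $(1+c)^N$. For every $N$ and $\varepsilon$, Kahan's matrix gives equality.
\end{remark}

We next recall two concentration inequalities for a sample $\Zb$ of size $M$ and $0<\tau\le1$. If $\|\phi\|_\infty\le D$ and $\E[\phi(Z)^2]\le1$, Bernstein's inequality gives
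\begin{equation}\label{eq:bern}
\PP\left[\E_{\Zb}(\phi^2)>\E[\phi(Z)^2]+\tau\right]\le e^{-\tau^2M/(3D^2)}.
\end{equation}
If $\phi_1,\dots,\phi_m$ are orthonormal in $L^2(\nu)$ and bounded by $D$, the matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp} gives
\begin{equation}\label{eq:chern}
\PP\left[\lambda_{\min}\left((\E_{\Zb}(\phi_i\phi_j))_{i,j}\right)<1-\tau\right]\le m\,e^{-\tau^2M/(2mD^2)}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $n\ge1$, $0<\tau\le1/7$ and
$$
A_n:=\max\Big(K_\infty,\ \max_{1\le k<n}\|r_{k-1}g_{\mub_k}\|_\infty\Big),\qquad D_n:=\frac{2nA_n}{\sigh_{n-1}} .
$$
On the event that $\sigb_{k-1}\ge\sigh_{k-1}/2$ for all $1\le k<n$,
$$
\PP\left[\left.\sigb_{n-1}<(1-7\tau)\sigh_{n-1}\,\right|\Zb^1,\dots,\Zb^{n-1}\right]\le\left(n+1+2\cN(\tau\sigh_{n-1})\right)\exp\left(-\frac{\tau^2M_n}{2(n+1)D_n^2}\right).
$$
\end{lemma}

\begin{proof}
We condition on the previous samples and write $\sigma:=\sigh_{n-1}$. The orthonormal functions $\gb_k:=r_{k-1}g_{\mub_k}/\sigb_{k-1}$, $k<n$, are bounded by $2A_n/\sigma\le D_n$. For $g\in\cM$, we have $|\langle g,\gb_k\rangle|\le\sigh_{k-1}\le2\sigb_{k-1}$, so that $\|r_{n-1}g\|_\infty\le2nA_n=D_n\sigma$. Moreover, $D_n\ge2K_\infty/\sigma\ge1$.

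Let $g^*\in\cM$ satisfy $\theta_n(g^*)=\sigma$, and let $(g^i,w^i)$ be pairs realizing $\cN(\tau\sigma)$. We apply~\eqref{eq:chern} to $1,\gb_1,\dots,\gb_{n-1},r_{n-1}g^*/\sigma$. We apply~\eqref{eq:bern} to each $r_{n-1}g^i/\sigma$, and, with deviation $1$, to each $w^i/(\tau\sigma)$. Outside an event with at most the stated probability, we get, for all $i$,
$$
\beta_n(g^*)^2\ge(1-\tau)\sigma^2,\qquad \beta_n(g^i)^2\le\theta_n(g^i)^2+\tau\sigma^2,\qquad \E_{\Zb^n}\left((w^i)^2\right)\le2\tau^2\sigma^2 .
$$
Choose $i$ such that $|g_{\mub_n}-g^i|\le w^i$, and let $x:=\theta_n(g^i)/\sigma\in[0,1]$. Since $\beta_n(g^*)\le\beta_n(g_{\mub_n})$, we obtain $1-\tau\le\sqrt{x^2+\tau}+\sqrt2\,\tau$. Thus $x\ge x^2\ge1-6\tau$, and $\sigb_{n-1}\ge(x-\tau)\sigma\ge(1-7\tau)\sigma$.
\end{proof}

In both proofs below we ask for a greedy parameter very close to $1$, so that the factors $\gamma_k^{-q-1}$ in Lemma~\ref{lem:growth} remain harmless.

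\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
By homogeneity, assume that $K_2=1$. Let $\tau:=(1-\gamma)/(7N^2)$ and $\gamma':=1-7\tau\ge\max(\gamma,1-N^{-2})$. Let $\cG_k$ be the event $\sigb_{k-1}\ge\gamma'\sigh_{k-1}$. Set $c:=\sqrt{1-\varepsilon^{2/N}}$ and $q:=1/c-1$, so that $\Lambda(q)^N=\varepsilon^q(1+c)^N$. By concavity,
\begin{equation}\label{eq:conc}
1-4^{-t}\ge3t/4\qquad(0\le t\le1).
\end{equation}
Hence $c^2\ge3/(4N)$, $q+1\le N$ and $(\gamma')^{-(q+1)N}\le4$.

Let $n\le N+1$. Suppose that $\cG_1,\dots,\cG_{n-1}$ hold and that $\sigh_{n-1}\ge\varepsilon$. Since $S_0(q)\le K_\infty$, Lemma~\ref{lem:growth} gives, for $k<n$,
$$
\|r_{k-1}g_{\mub_k}\|_\infty\le\frac{S_{k-1}(q)}{(\gamma'\varepsilon)^q}\le K_\infty(\gamma')^{-(q+1)N}\Lambda(q)^N\varepsilon^{-q}\le4K_\infty(1+c)^N .
$$
Therefore $D_n^2\le64n^2K_\infty^2\Phi_N(\varepsilon)$. By Lemma~\ref{lem:step} and the assumption on $M_n$, the conditional probability that $\cG_n$ fails is at most $\delta/(N+1)$. We conclude by summing over the index of the first failure.
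\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
We may assume that $\gamma\ge1/2$, and we set $\underline K:=1$ in case (ii). Let $\tau_k:=(1-\gamma)/(7k^2)$ and $\gamma_k:=1-7\tau_k\ge\max(\gamma,e^{-1/k^2})$. Let $\cG_k$ be the event $\sigb_{k-1}\ge\gamma_k\sigh_{k-1}$.

Suppose that $\cG_1,\dots,\cG_{n-1}$ hold. By Theorem~\ref{th:binev}, $\sigh_k\le\omega_k:=C_1(k+1)^{-\alpha}$ for $0\le k<n$. Define
$$
Q_k:=\sup_{g\in\cM}\|r_kg\|_\infty\left(\frac{\|r_kg\|}{\omega_k}\right)^{\sqrt{k+1}} .
$$
For $1\le k<n$, the ratio in parentheses is at most $1$, so Lemma~\ref{lem:growth} with $q=\sqrt k$ yields
$$
Q_k\le\omega_k^{-\sqrt k}S_k(\sqrt k)\le\gamma_k^{-\sqrt k-1}\Lambda(\sqrt k)\left(1+\frac1k\right)^{\alpha\sqrt k}Q_{k-1}\le e^{(\alpha+5/2)/\sqrt k}\,Q_{k-1}.
$$
As $Q_0\le K$, we get $Q_k\le Ke^{(2\alpha+5)\sqrt k}$.

Suppose moreover that $\sigh_{n-1}\ge\underline Km^{-\alpha}$ for some integer $m\ge n$. For $1\le k<n$, we have $\sigb_{k-1}\ge\underline Km^{-\alpha}/2$, and thus
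$$
\|r_{k-1}g_{\mub_k}\|_\infty\le Q_{k-1}\left(\frac{2C_1m^\alpha}{\underline Kk^\alpha}\right)^{\sqrt k}\le e^{C\sqrt m},
$$
because $\sqrt k\ln(m/k)\le\sqrt m$. Hence $D_n\le e^{C\sqrt m}$, with a larger $C$. By~\eqref{eq:entropy}, $\ln\cN(\tau_n\sigh_{n-1})$ is bounded by a polynomial in $m$. Lemma~\ref{lem:step} then provides a constant $C_2$ such that, if $M_n\ge e^{C_2\sqrt m}$, the conditional probability that $\cG_n$ fails is at most $\delta/(2n^2)$.

For (i), take $m=n$, which is allowed since $\sigh_{n-1}\ge d_{n-1}(\cM)$, and sum over the index of the first failure.

For (ii), take $m=\lfloor(\ln M/C_2)^2\rfloor$. If $m=0$, the claim follows from $\sigh_n\le K$. Otherwise, with probability at least $1-\delta$, for each $n\le m$, either $\sigh_{n-1}<m^{-\alpha}$ or all of $\cG_1,\dots,\cG_n$ hold. Thus $\sigh_n\le\max(m^{-\alpha},\omega_n)$ for $n\le m$, and $\sigh_n\le\sigh_m$ for $n>m$.
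\end{proof}

\section{Explicit one-dimensional counterexamples}\label{sec:ex}

In this section, $\nu$ is the uniform law on $[0,1]$. We describe one construction and use it with two choices of its parameters.

\subsection{Construction of the families}

For $k\ge1$ and $0<p\le1/4$, let
$$
e_k(x):=2\sin(4\pi kx)\,\un_{[1/2,1]}(x),\qquad b_p(x):=\frac{1-\cos(2\pi x/p)}{p}\,\un_{[p,2p]}(x).
$$
The $e_k$ are centred, orthonormal and orthogonal to every $b_p$. We have $\|e_k\|_\cL=8\pi k$ and
\begin{equation}\label{eq:bump}
\E[b_p(Z)]=1,\qquad \|b_p\|^2\le\frac3{2p},\qquad \|b_p\|_\infty=\frac2p,\qquad \|b_p\|_\cL=\frac{2\pi}{p^2}.
\end{equation}
The construction depends on the following data:
\begin{itemize}
\item a number $\kappa\in(0,1)$, and a strictly decreasing summable positive sequence $(a_k)_{k\ge1}$, for which we set $c_k:=(1-a_{k+1}^2/a_k^2)^{1/2}$;
\item one block, or infinitely many blocks, $I_j:=\{n_{j-1}+1,\dots,n_j\}$, $j\ge1$, where $0\le n_0<n_1<\cdots$;
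\item for each block, positive numbers $\eta_j,t_j,p_j$, with $\eta_j\le a_{n_j}$, $p_1\le1/4$ and $p_{j+1}\le p_j/2$.
\end{itemize}
Let $B_0:=0$ and $B_j:=t_jb_{p_j}$. For $k\in I_j$, define
$$
\xi_k:=\frac1{a_k}\prod_{i\in I_j,\,i<k}(1+\kappa c_i),\qquad X_j:=\Big(\sum_{i\in I_j}\xi_i^2\Big)^{1/2},\qquad \psi_j:=\sum_{i\in I_j}\frac{\xi_i}{X_j}e_i,\qquad u_j:=\frac{B_j-B_{j-1}}{\eta_jX_j}.
$$
The family consists of the functions
\begin{equation}\label{eq:family}
\varphi_m:=a_me_m-\kappa\sum_{k\in I_j,\,k<m}c_ka_ke_k+u_j\quad(m\in I_j),\qquad h:=\sum_j\eta_j\psi_j,
\end{equation}
together with $\varphi_m:=a_me_m$ when $m$ lies in no block. On each block, the $\varphi_m$ are the columns of a Kahan-type matrix, all shifted by the same function $u_j$, which is supported on a rare event. The coefficient of $e_k$ in $h$ is at most $a_k$, so its series converges uniformly.

Set $y_k:=e_k+\xi_ku_j$ for $k\in I_j$, and $y_k:=e_k$ when $k$ lies in no block. Inside a block, $a_{k+1}\xi_{k+1}-a_k\xi_k=\kappa c_ka_k\xi_k$, and $a_k\xi_k=1$ at the first index. By telescoping,
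\begin{equation}\label{eq:tri}
\varphi_m=a_my_m-\kappa\sum_{k\in I_j,\,k<m}c_ka_ky_k\qquad(m\in I_j).
\end{equation}
Hence $W_n:=\Span\{\varphi_1,\dots,\varphi_n\}=\Span\{y_1,\dots,y_n\}$.

Let $J=J(n)$ be the number of blocks contained in $\{1,\dots,n-1\}$. Since $\eta_jX_j^{-1}\sum_{k\in I_j}\xi_ky_k=\eta_j\psi_j+B_j-B_{j-1}$, a second telescoping gives
\begin{equation}\label{eq:h}
h=v_J-B_J+R_J,\qquad v_J:=\sum_{j\le J}\eta_j\psi_j+B_J\in W_{n-1},\qquad R_J:=\sum_{j>J}\eta_j\psi_j .
\end{equation}
Thus $h$ looks close to $W_{n-1}$ on any sample which misses $B_J$. The next lemma shows that it is not.

\begin{lemma}\label{lem:far}
For all $n$ and all $v\in W_n$,
$$
\|h-v\|\ge\eta_1\Big(1+2\eta_1^2\sum_j\frac{p_j}{t_j^2}\Big)^{-1/2}.
$$
\end{lemma}

\begin{proof}
We may assume that the sum is finite. The function $b_p^*(x):=-2\cos(2\pi x/p)\un_{[p,2p]}(x)$ is centred, with $\langle b_p^*,b_p\rangle=1$ and $\|b_p^*\|^2=2p$. Let
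$$
z:=\psi_1-\eta_1\sum_j\frac{b_{p_j}^*}{t_j}.
$$
The intervals $[p_j,2p_j]$ have disjoint interiors, so $\langle z,B_j\rangle=-\eta_1$ for all $j\ge1$. Therefore $\langle z,u_1\rangle=-1/X_1$ and $\langle z,u_j\rangle=0$ for $j\ge2$. It follows that $\langle z,y_k\rangle=0$ for every $k$, and $\langle z,h-v\rangle=\eta_1$. Since $\|z\|^2=1+2\eta_1^2\sum_jp_j/t_j^2$, the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

We now show that the algorithm selects $\varphi_1,\varphi_2,\dots$ in this order.

\begin{lemma}\label{lem:select}
Let $n\ge1$ and $J=J(n)$. Let $\tau>0$ and $T$ satisfy
\begin{equation}\label{eq:margin}
3\tau\le(1-\kappa^2)c_n^2,\qquad \sum_{j>J}\eta_j^2\le(1-3\tau)a_n^2,\qquad \sum_{k\ge n}a_k\le Ta_n .
\end{equation}
There is an event $\mathcal H_n$, depending only on $\Zb^n$, whose complement has probability at most
\begin{equation}\label{eq:prob}
(n+1)\,e^{-\tau^2M_n/(8(n+1))}+2\,e^{-\tau^2M_n/(32T^4)},
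\end{equation}
and on which the following hold.
\begin{itemize}
\item[(i)] For all real $\lambda_0,\dots,\lambda_n$,
$$
\E_{\Zb^n}\Big(\big(\lambda_0+\sum_{k=1}^n\lambda_ky_k\big)^2\Big)\ge(1-\tau)\Big(\frac{\lambda_0^2}2+\sum_{k=1}^n\lambda_k^2\Big).
$$
\item[(ii)] Suppose that $\varphi_1,\dots,\varphi_{n-1}$ have been selected, and that $B_j$ vanishes on $\Zb^n$ for all $j\ge J$. Then $|\beta_n(\varphi_n)^2-a_n^2|\le\tau a_n^2$, while $\beta_n(f)^2\le(1-2\tau)a_n^2$ for $f=h$ and for $f=\varphi_m$, $m\ne n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e_0:=\sqrt2\,\un_{[1/2,1]}$. The first requirement in $\mathcal H_n$ is that the empirical Gram matrix of $e_0,\dots,e_n$ has no eigenvalue below $1-\tau$. By~\eqref{eq:chern} with $D=2$, this accounts for the first term of~\eqref{eq:prob}. Since $y_k=e_k$ on $[1/2,1]$, we obtain (i) by discarding the sample points outside this interval.

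For $k,l\ge n$, let $\Delta_{kl}:=\E_{\Zb^n}(e_ke_l)-\langle e_k,e_l\rangle$. As $|e_ke_l|\le4$, Hoeffding's lemma gives $\E[e^{\lambda|\Delta_{kl}|}]\le2e^{8\lambda^2/M_n}$ for $\lambda>0$. By Jensen's inequality, the same bound holds for the convex combination
$$
Y:=\Big(\sum_{k\ge n}a_k\Big)^{-2}\sum_{k,l\ge n}a_ka_l|\Delta_{kl}| .
$$
The second requirement in $\mathcal H_n$ is $Y\le\tau/T^2$. By the exponential Markov inequality, it accounts for the second term of~\eqref{eq:prob}. It implies that
\begin{equation}\label{eq:up}
\E_{\Zb^n}\Big(\big(\sum_{k\ge n}x_ke_k\big)^2\Big)\le\sum_{k\ge n}x_k^2+\tau a_n^2\qquad\mbox{whenever }|x_k|\le a_k\mbox{ for all }k\ge n .
\end{equation}

Under the assumptions of (ii), $u_j$ vanishes on $\Zb^n$ for $j>J$. Hence $y_k=e_k$ on $\Zb^n$ for every $k$ outside the first $J$ blocks. By~\eqref{eq:tri}, $\beta_n(\varphi_n)=a_n\beta_n(y_n)$, so the bounds on $\beta_n(\varphi_n)$ follow from (i) and~\eqref{eq:up}. Also, $\beta_n(\varphi_m)=0$ for $m<n$.

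Let now $f=\varphi_m$ with $m>n$, or $f=h$. By~\eqref{eq:tri} or~\eqref{eq:h}, after subtraction of an element of $W_{n-1}$, the function $f$ coincides on $\Zb^n$ with a sum $\sum_{k\ge n}x_ke_k$, where $|x_k|\le a_k$. For $f=\varphi_m$, the identity $c_k^2a_k^2=a_k^2-a_{k+1}^2$ gives
$$
\sum_{k\ge n}x_k^2\le a_m^2+\kappa^2(a_n^2-a_m^2)\le\left(1-(1-\kappa^2)c_n^2\right)a_n^2 .
$$
For $f=h$, we have $\sum_{k\ge n}x_k^2\le\sum_{j>J}\eta_j^2$. In both cases, \eqref{eq:margin} and~\eqref{eq:up} yield $\beta_n(f)^2\le(1-2\tau)a_n^2$.
\end{proof}

\subsection{A single block: proof of Theorem~\ref{th:sharp}(ii)}

Write $\Phi:=\Phi_N(\varepsilon)$, $s:=\varepsilon^{1/N}$, $c:=\sqrt{1-s^2}$ and $\kappa:=2^{-1/N}\ge s$. We take the single block $I_1=\{1,\dots,N\}$ and
$$
a_k:=s^{k-1}\quad(k<N),\qquad a_N:=\varepsilon/\kappa,\qquad a_{N+i}:=2^{-i}\gamma\varepsilon\quad(i\ge1),
$$
$$
\eta_1:=\kappa^{1/3}a_N,\qquad p_1:=\frac{80N}{\Phi}\le\frac4{15N},\qquad t_1:=p_1\eta_1X_1 .
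$$
The family is $\{0,h,\varphi_1,\varphi_2,\dots\}$, and it satisfies (B).

We have $a_{k+1}/a_k\le s$ for $k<N$, and $a_{k+1}/a_k\le\kappa$ for all $k$. In particular $c_k\ge c$ for $k<N$, so that
$$
X_1\ge\xi_N\ge\frac{\kappa^N(1+c)^{N-1}}{\varepsilon}\ge\frac{\sqrt\Phi}4 .
$$
Since $u_1=p_1b_{p_1}$, it follows that
$$
\|u_1\|_\infty=2,\qquad \|u_1\|^2\le\frac{3p_1}2\le\frac2{5N},\qquad \frac{2\eta_1^2p_1}{t_1^2}=\frac2{p_1X_1^2}\le\frac2{5N}.
$$
Note that $1+2/(5N)\le\kappa^{-2/3}$. In each function of the family, the coefficients of the $e_k$ have Euclidean norm at most $1$, and at most $N$ of them are nonzero. Therefore $1\le\|\varphi_1\|\le K_2\le\kappa^{-1/3}$ and $K_\infty\le8\sqrt N$. The functions $\varphi_{N+i}$ with $2^i\ge28N^2/(1-\gamma)$ fit, together with $0$, into one bracket of constant width. This gives $\cN_*\le CN/(1-\gamma)$.

By~\eqref{eq:conc}, we have $c_n^2\ge1-\kappa^2\ge3/(4N)$ and $1-\kappa^{2/3}\ge1/(4N)$. Hence~\eqref{eq:margin} holds for all $n\le N+1$, with $\tau=1/(6N^2)$ and $T=N+1$. The lower bound on $M_n$ ensures that $\mathcal H_1,\dots,\mathcal H_{N+1}$ all hold with probability at least $1-\delta/2$. By the upper bound on $M_n$, the probability that one of the first $N+1$ samples meets $[p_1,2p_1]$ is at most $(N+1)p_1\delta\Phi/(300N^2)\le\delta/2$.

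With probability at least $1-\delta$, Lemma~\ref{lem:select} thus shows by induction that $\varphi_1,\dots,\varphi_{N+1}$ are selected. Lemma~\ref{lem:far} then gives
$$
\sigh_N\ge\kappa^{1/3}\eta_1=\kappa^{-1/3}\varepsilon\ge\varepsilon K_2,
$$
whereas $\sigb_N\le a_{N+1}=\gamma\varepsilon/2<\gamma\sigh_N$.\qed

\subsection{Infinitely many blocks: proof of Theorem~\ref{th:div}}

Let $(a_n)$ be as in the theorem. Constants now depend only on $\gamma,\delta,\alpha$, and not on $L$.

\paragraph{Choice of the parameters.}
In case (G), $c_n=c$. In case (P), $nc_n^2=n\left(1-(1+1/n)^{-2\alpha}\right)$ is nondecreasing by concavity, and lies in $[15/16,2\alpha]$. In both cases, $c_n$ is nonincreasing, $nc_n^2$ is nondecreasing, $a_n\le Cn^{-2}$ and $M_n^+\le e^{nc_n/30}$.

Let $C_*$ be a large constant, and let $n_0$ be the smallest positive even integer such that $n_0c_{n_0}\ge C_*\ln L$. We set
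$$
\kappa:=\frac12,\qquad n_j:=2^jn_0,\qquad \ell_j:=n_jc_{n_j},\qquad \eta_j:=\frac{a_{n_j}}2,\qquad t_j:=j,\qquad p_j:=e^{-\ell_j/12}.
$$
Then $\sqrt2\,\ell_j\le\ell_{j+1}\le2\ell_j$ and $j\le n_j\le C\ell_j^2$. For $C_*$ large, the $p_j$ are admissible and, for all $j\ge1$,
\begin{equation}\label{eq:large}
n_0\ge12,\qquad c_{n_0}\le\frac{1-\gamma^2}8,\qquad \eta_{j+1}\le\frac{\eta_j}4,\qquad a_{n_j}\ge e^{-\ell_j/8}.
\end{equation}
In case (G), the last inequality follows from $a_n\ge e^{-nc^2}$ and $c\le1/8$.

Since $\ln(1+x/2)\ge31x/64$ for $0\le x\le1/8$, and $n_j/2-1\ge5n_j/12$,
$$
\eta_jX_j\ge\eta_j\xi_{n_j}\ge\frac12\left(1+\frac{c_{n_j}}2\right)^{n_j/2-1}\ge\frac12e^{\ell_j/5}.
$$
Combining this with~\eqref{eq:bump} and~\eqref{eq:large}, we obtain, for $C_*$ large,
\begin{equation}\label{eq:u}
\|u_j\|_\infty+\|u_j\|_\cL+\frac{\|u_j\|}{a_{n_j}}\le Cj\,e^{\ell_j/6-\ell_j/5}\le\frac{1-\gamma^2}4 .
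\end{equation}
The probability that, for some $j\ge1$, one of the samples $\Zb^n$ with $n\le n_{j+1}$ meets $[p_j,2p_j]$ is at most
\begin{equation}\label{eq:miss}
\sum_{j\ge1}n_{j+1}Le^{\ell_{j+1}/30}p_j\le CL\sum_{j\ge1}\ell_j^2e^{-\ell_j/60}\le\frac\delta2,
\end{equation}
again for $C_*$ large, because $\ell_j\ge2^{j/2}C_*\ln L$. The constants $C$ above do not depend on $C_*$, which we now fix. Then $n_1\le C(\ln L)^2$ in case (P), and $n_1\le C\ln L$ in case (G).

\paragraph{Regularity and widths.}
Define $f_{-1}:=h$, $f_0:=0$ and $f_{1/m}:=\varphi_m$, and interpolate affinely in $\mu$ between consecutive nodes.

For $m\in I_j$, the functions $\varphi_m-u_j$ and $\eta_j\psi_j$ are combinations of the $e_k$, $k\in I_j$, with coefficients of Euclidean norm at most $a_{n_{j-1}}$. Their uniform and Lipschitz norms are thus at most $Cn_j^{3/2}a_{n_{j-1}}\le Cn_j^{-1/2}$, which is summable in $j$. For $m\le n_0$, these norms of $\varphi_m$ are at most $Cma_m\le C$. With~\eqref{eq:u}, this gives $K_\infty+K_\cL\le C$ and $\|\varphi_m\|_\infty\to0$. In particular, $\mu\mapsto f_\mu$ is continuous in the uniform norm and $\cM$ is compact.

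For $n\in I_j$, consider the space spanned by $h$, $u_j$, the $\varphi_k$ with $k\le n_{j-1}$, and the $e_k$ with $n_{j-1}<k<n$. For $n\le n_0$, consider $W_{n-1}+\Span\{h\}$. This space has dimension at most $n+1$. By~\eqref{eq:family} and~\eqref{eq:u}, every $\varphi_m$ is within distance $2a_n$ of it. Hence $d_{n+1}(\cM)\le2a_n$, and so $d_n(\cM)\le Ca_n$ for all $n\ge1$.

Since all the $n_j$ are even, $\varphi_{2i}-\varphi_{2i-1}$ is a combination of $e_{2i-1}$ and $e_{2i}$. For $1\le i\le2n$, these differences are orthogonal and have norm at least $a_{4n}$. Given a space of dimension at most $n$, one of them is therefore at distance at least $a_{4n}/\sqrt2$ from it. Thus $d_n(\cM)\ge a_{4n}/(2\sqrt2)\ge a_{4n}/3$, and (B) holds.

\paragraph{The selections, and proof of (i).}
Let $\tau_n:=(1-\gamma^2)c_n^2/8$ and $J=J(n)$. Since $n\le n_{J+1}$, \eqref{eq:large} gives
\begin{equation}\label{eq:R}
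\eta_{J+1}^2\le\|R_J\|^2=\sum_{j>J}\eta_j^2\le\frac{16}{15}\eta_{J+1}^2\le\frac4{15}a_n^2 .
\end{equation}
So~\eqref{eq:margin} holds with $\tau=\tau_n$. In case (P), $\tau_n\ge1/(Cn)$ and we can take $T=2n$. In case (G), $\tau_n$ and $T$ are constants.

For $n>n_1$, we also have $\|R_J\|_\infty\le2\sum_{j>J}\eta_j\sqrt{n_{j-1}}\le4\sqrt n\,\|R_J\|$. By~\eqref{eq:bern}, the inequality
\begin{equation}\label{eq:Remp}
\E_{\Zb^n}(R_J^2)\le2\|R_J\|^2
\end{equation}
fails with probability at most $e^{-M_n/(48n)}$. If $M_n\ge CM_n^-$ with $C$ large, these probabilities and the quantities~\eqref{eq:prob} have a total sum of at most $\delta/2$.

In view of~\eqref{eq:miss}, the following hold together with probability at least $1-\delta$: all the events $\mathcal H_n$ occur, \eqref{eq:Remp} holds for all $n>n_1$, and $B_j$ vanishes on $\Zb^n$ whenever $j\ge J(n)$. We work on this event from now on.

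By Lemma~\ref{lem:select}, the convexity of $\beta_n$ and induction, $\mub_n=1/n$ is the unique maximizer at every iteration. Lemma~\ref{lem:far} gives $\sigh_n\ge\eta_1/\sqrt2\ge a_{n_1}/3$ for all $n$. This is (i), with $m=n_1$.

\paragraph{Proof of (ii).}
We have $\theta_n(\varphi_n)=a_n\theta_n(y_n)$. Since $e_n$ is orthogonal to $W_{n-1}$ and $\langle e_n,y_n\rangle=1$, we get $\theta_n(y_n)\ge1$, with equality if $n\le n_0$.

Let $n\in I_j$, $U:=\|u_j\|^2$ and $\Sigma:=\sum_{k\in I_j,\,k<n}\xi_k^2$. Then
$$
\theta_n(y_n)^2\le\Big\|y_n-\frac{U\xi_n}{1+U\Sigma}\sum_{k\in I_j,\,k<n}\xi_ky_k\Big\|^2=1+\frac{U\xi_n^2}{1+U\Sigma}.
$$
Set $\zeta:=(1-\gamma^2)/2$. Inside the block, \eqref{eq:large} gives $\xi_{k+1}^2/\xi_k^2\le(1+c_k)/(1-c_k)\le1+\zeta$. Summing the increments, $\xi_n^2\le a_{n_{j-1}+1}^{-2}+\zeta\Sigma$. By~\eqref{eq:u}, $U\le\zeta a_{n_{j-1}+1}^2$, so that $U\xi_n^2\le\zeta(1+U\Sigma)$.

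Hence $a_n^2\le\theta_n(\varphi_n)^2\le(1+\zeta)a_n^2$ for all $n$. With Lemma~\ref{lem:select}(ii), we conclude that
$$
\left|\theta_n(\varphi_n)^2-\beta_n(\varphi_n)^2\right|\le(\zeta+\tau_n)a_n^2\le\frac58(1-\gamma^2)\,\theta_n(\varphi_n)^2,
$$
which implies~\eqref{eq:test}.

\paragraph{Proof of (iii).}
The function $h$ is centred, and $\beta_n(h)\le a_n\to0$. Let $n>n_1$ and $J=J(n)$. By~\eqref{eq:h}, $h=v_J+R_J$ on $\Zb^n$. Let $\lambda_0+\sum_{k=1}^{n-1}\lambda_ky_k$ be the least-squares fit of $R_J$ on $\Zb^n$, which is unique by Lemma~\ref{lem:select}(i). The control variate of $h$ is then
$$
\overline f_{-1}=v_J+\sum_{k=1}^{n-1}\lambda_ky_k,\qquad\mbox{and}\qquad\E_{\Zb^n}(h-\overline f_{-1})=\lambda_0 .
$$
Since $\E[v_J(Z)]=\E[B_J(Z)]=J$,
\begin{equation}\label{eq:final}
\mathcal E_n(-1)=J+\lambda_0+\sum_{k=1}^{n-1}\lambda_k\E[y_k(Z)] .
\end{equation}
The empirical mean square of the fit does not exceed that of $R_J$. By Lemma~\ref{lem:select}(i), \eqref{eq:R} and~\eqref{eq:Remp},
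$$
\frac{\lambda_0^2}2+\sum_{k=1}^{n-1}\lambda_k^2\le\frac87\cdot2\cdot\frac{16}{15}\,\eta_{J+1}^2\le3\eta_{J+1}^2 .
$$
On the other hand, $\E[y_k(Z)]=\xi_k/(\eta_jX_j)$ for $k\in I_j$, and $\E[y_k(Z)]=0$ for $k\le n_0$. Therefore
$$
\sum_{k=1}^{n-1}\E[y_k(Z)]^2\le\sum_{j=1}^{J+1}\eta_j^{-2}\le\frac{16}{15}\,\eta_{J+1}^{-2}.
$$
By the Cauchy--Schwarz inequality, the sum in~\eqref{eq:final} is at most $2$ in absolute value. Moreover $|\lambda_0|\le1$, since $\eta_{J+1}\le1/8$. We conclude that $|\mathcal E_n(-1)-J(n)|\le3$. As $J(n)\to\infty$, the proof is complete.\qed

\end{document}
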